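\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Lm}{L_{\mathrm m}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\dt}{\mathrm{dt}}

\title{\LARGE \bf The Communication Cost of Maximal Permissiveness\\ in Coordination Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In coordination control of discrete-event systems, local supervisors are maximally permissive only under additional conditions. We ask how many bits they must exchange, at the moment of a decision, to act as the optimal monolithic supervisor when no such condition is assumed. Consider a fixed plant, a conditionally decomposable specification with $n$ states, and deterministic protocols. Under complete observations, $O(\log^2 n)$ bits suffice however long the system has run, and the exponent two cannot be lowered. Under partial observations with observable coordinator events, the decisions for the supremal controllable and normal sublanguage cost $O(n\log n)$ bits, and $\Omega(n)$ bits can be necessary. The cost can be infinite if one coordinator event is unobservable, or if the specification is not conditionally decomposable.
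\end{abstract}

\section{Introduction}
Supervisory control theory~\cite{RW} provides a maximally permissive nonblocking supervisor for a discrete-event system and a regular specification. This supervisor is monolithic: it follows the events of the whole system. If the system is a synchronous product, one would rather have a supervisor for each component, and each of those sees only a part of the run.

Coordination control, introduced in~\cite{KvS} and developed in~\cite{KMS12,KMS13}, lets all local supervisors share a set of coordinator events. The set is chosen to make the specification conditionally decomposable. Komenda, Masopust, and van Schuppen~\cite{KMS14} treat non-prefix-closed specifications under complete and partial observations. They give sufficient conditions for local synthesis to yield the supremal conditionally controllable (and conditionally normal) sublanguage. A relaxed framework followed in~\cite{KMS15}. Conditions under which local supervisors match the monolithic one can be found in~\cite{KMS13,KM15,KM23}.

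When such conditions fail, the usual remedy is to communicate more events. The work closest to ours is~\cite{KM15}, where the local alphabets are extended by means of conditional decomposability, and the monolithic optimum is reached under further hypotheses. Policies for transmitting event occurrences or state estimates are designed in~\cite{BL,RLL}. These works do not determine how much information the local supervisors lack. Reporting events costs a number of bits that grows with the run, and a state estimate of an $n$-state specification takes $n$ bits.

In this paper, we measure the missing information by the communication complexity of one monolithic control decision. To our knowledge, this quantity has not been studied. For a fixed plant and a conditionally decomposable specification with $n$ states, we prove the following about deterministic protocols.
\begin{enumerate}
\item Under complete observations, the cost is $O(\log^2 n)$ (Theorem~\ref{thm:upper}). For one plant with two five-state components, the worst-case cost is at least $(\log n)^{2-\delta}$, for every $\delta>0$ and all large $n$ (Theorem~\ref{thm:lower}).
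\item Under partial observations with observable coordinator events, and with the supremal controllable and normal sublanguage as the optimum, the cost is $O(n\log n)$ (Theorem~\ref{thm:pupper}). It can be $\Omega(n)$ (Theorem~\ref{thm:plower}).
\item In both cases, the cost for prefix-closed specifications is bounded independently of $n$ (Proposition~\ref{prop:closed}). The growth is thus due to nonblockingness.
\end{enumerate}
Neither conditional decomposability nor observability of the coordinator events can be dropped (Proposition~\ref{prop:infinite}). All bounds concern communication at run time. We do not reduce the off-line cost of monolithic synthesis.

The proofs build on ideas from communication complexity. The first protocol adapts the halving argument for rectangle partitions and for the clique versus independent set problem~\cite{AUY,Yan}; see~\cite{DKW} for several parties. An adaptation is needed because the local words leading to a given state need not form a rectangle. The first lower bound uses the separation of~\cite{AKK} and the simulation theorem of~\cite{RM,GPW}. There, the additional task is to make a small automaton recognize the rectangles, which we achieve by iterating a fixed function, as in~\cite{Sav}. The second protocol combines M\"obius inversion, brought to the subject in~\cite{LS}, with representative sets obtained from linear bases~\cite{BCKN}. Encoding a basis by its sum has been used to count faces of polyhedra~\cite{FMP}.

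Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:frame} states the problem. Sections~\ref{sec:complete} and~\ref{sec:partial} treat complete and partial observations, and Section~\ref{sec:concl} concludes. Auxiliary and quoted results are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}
We use the terminology of~\cite{CL}. A {\em generator} $G$ is a deterministic finite automaton with a partial transition function. It generates $L(G)$ and marks $\Lm(G)$. The prefix closure of a language $K$ is $\overline K$, and $\|$ is the synchronous product. The alphabet $\Sigma$ contains the uncontrollable events $\Sigma_u$ and the observable events $\Sigma_o$. The projection $Q$ erases the unobservable events. Observations are {\em complete} if $\Sigma_o=\Sigma$.

Let $L$ be prefix-closed. A language $K\subseteq L$ is {\em controllable} if $\overline K\Sigma_u\cap L\subseteq\overline K$, and {\em normal} if $Q^{-1}Q(\overline K)\cap L=\overline K$. It is {\em $\Lm(G)$-closed} if $K=\overline K\cap\Lm(G)$. The supremal controllable and normal sublanguage of $K$ is written $\sup\mathrm{CN}(K,L,\Sigma_u,Q)$. Under complete observations it is the supremal controllable sublanguage.

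The {\em quotient} of $K$ by a word $x$ is $x^{-1}K=\{y\mid xy\in K\}$. The quotients are the states of the minimal complete automaton for $K$, and we call them the {\em states of $K$}. In a partially ordered set, $\dn q$ is the set of all $p\le q$. The logarithm $\log$ is binary.

A {\em protocol} is a deterministic procedure in which parties with private inputs broadcast bits. The bits sent so far determine who speaks next and, at the end, the output. Its cost is the worst-case total number of bits. Deciding whether two subsets of an $r$-element set, held by two parties, are disjoint costs at least $r$ bits~\cite{KN}.

\section{Coordination Control Framework}\label{sec:frame}
Let $G_1,\dots,G_m$, $m\ge2$, be generators over $\Sigma_1,\dots,\Sigma_m$, each with at most $g$ states, and let $\Sigma=\bigcup_i\Sigma_i$. The {\em coordinator} $G_k$ is a generator over a set $\Sigma_k\subseteq\Sigma$ containing every event that belongs to two of the alphabets. Events outside $\Sigma_k$ are {\em private}. Put $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$, and let $P_{i+k}$ and $P_k$ be the projections to $\Sigma_{i+k}$ and $\Sigma_k$. We write
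\[
G=G_1\|\cdots\|G_m\|G_k,\quad L=L(G),\quad L_i=L(G_i\|G_k).
\]

A language $K$ is {\em conditionally decomposable} if $K=P_{1+k}(K)\|\cdots\|P_{m+k}(K)$. Equivalently, it is a product of some languages over the alphabets $\Sigma_{i+k}$. Throughout, $K\subseteq\Lm(G)$ is a specification with $n$ states, and
\[
M=\sup\mathrm{CN}(K,L,\Sigma_u,Q).
\]
The {\em monolithic decision} after a word $x\in\overline M$ is
\[
\Gamma(x)=\{\sigma\in\Sigma_o\mid Q(x)\sigma\in Q(\overline M)\}.
\]
If $M\ne\emptyset$, then enabling $\Gamma(x)$ together with all uncontrollable and all unobservable events generates exactly $\overline M$.

\begin{prob}\label{prob}
A word $x\in\overline M$ has occurred, and supervisor $i$ knows only $QP_{i+k}(x)$. Find a protocol, which may depend on the commonly observed word $QP_k(x)$, whose output is $\Gamma(x)$. The {\em cost of $K$} is the least number of bits that suffices for all $x\in\overline M$. It is infinite if there is no such number. \hfill$\diamond$
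\end{prob}

The exchange is thus taken to be reliable and instantaneous. Our upper bounds need conditional decomposability of $K$ only. The lower bounds are proved for more special instances. We call an instance {\em standard} if $m=2$, $G_k=P_k(G_1)\|P_k(G_2)$, both $K$ and $\overline K$ are conditionally decomposable, and $K$ is $\Lm(G)$-closed. Standard instances meet the assumptions of~\cite[Problem~1]{KMS14}, and their coordinator does not restrict $G_1\|G_2$.

For $o\in Q(L)$, define the {\em global estimate}
\[
\beta(o)=\{(x^{-1}K,\,x^{-1}L)\mid x\in L,\ Q(x)=o\}.
\]
By Lemma~\ref{lem:estimate}, $\beta(Q(x))$ determines $\Gamma(x)$. Our two main protocols compute this estimate.

\section{Communication under Complete Observations}\label{sec:complete}

\subsection{The Upper Bound}
Let $V$ be the set of states of $K$, ordered by inclusion, and let $\rho(x)=x^{-1}K$. For $s\in\Sigma_{i+k}^*$, define
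\begin{align*}
E_i(s)&=\{\rho(x)\mid x\in\Sigma^*,\ P_{i+k}(x)=s\},\\
A_i(s)&=\textstyle\bigcup_{q\in E_i(s)}\dn q .
\end{align*}
The set $E_i(s)$ is the usual local state estimate, maintained by the subset construction. Conditional decomposability forces the true state to be the greatest one that all local estimates allow.

\begin{lem}\label{lem:key}
If $K$ is conditionally decomposable, then for every $x\in\Sigma^*$,
\[
\textstyle\bigcap_{i=1}^m A_i(P_{i+k}(x))=\dn\rho(x).
\]
\end{lem}
\begin{proof}
The inclusion $\supseteq$ holds because $\rho(x)\in E_i(P_{i+k}(x))$. Let $q$ belong to the left-hand side, and let $y\in q$. For every $i$, there is $x_i$ with $P_{i+k}(x_i)=P_{i+k}(x)$ and $q\subseteq\rho(x_i)$. Then $x_iy\in K$, so $P_{i+k}(xy)=P_{i+k}(x_iy)\in P_{i+k}(K)$. Conditional decomposability gives $xy\in K$. Hence $q\subseteq\rho(x)$.
\end{proof}

Words $s_i\in\Sigma_{i+k}^*$, $i=1,\dots,m$, are {\em compatible} if they have the same projection to $\Sigma_k$. Compatible words are the projections of some $x\in\Sigma^*$, obtained by interleaving their private factors. By Lemma~\ref{lem:key}, $\rho(x)$ does not depend on the choice of $x$, and we denote it by $\rho(s_1,\dots,s_m)$.

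Intersecting sets held by different parties is expensive in general. It is cheap here, because the intersection has the form $\dn q$ for {\em every} combination of compatible words.

\begin{lem}\label{lem:protocol}
Let $V$ be a partially ordered set with $n$ elements, and let $\A_1,\dots,\A_m$ be nonempty families of subsets of $V$. Assume that every tuple $(A_1,\dots,A_m)\in\prod_i\A_i$ satisfies $\bigcap_iA_i=\dn q$ for some $q\in V$, called its {\em value}. If party $i$ holds $A_i$, then the value can be computed with at most
\[
2m(1+m\ln n)\lceil\log(n+1)\rceil
\]
bits.
\end{lem}
\begin{proof}
We first show that, for any value $q$, party $i$ can describe $A_i\cap\dn q$ by one element of $V$. Fix in advance a tuple $(A_1^*,\dots,A_m^*)$ with value $q$. Party $i$ replaces $A_i^*$ by $A_i$ and announces the value $r_i$ of the resulting tuple. Every $A_l^*$ contains $\dn q$, so
\begin{equation}\label{eq:describe}
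\dn r_i\cap\dn q=A_i\cap\dn q.
\end{equation}

A {\em box} is a product of subfamilies of the $\A_i$. Let $\mathrm{val}(\B)$ be the set of values of the tuples of a box $\B$. The parties maintain a public box $\B$ containing their tuple, and a public set $F\subseteq V$ such that $F\cap\bigcap_iA_i$ is public. Initially, $\B=\prod_i\A_i$ and $F=\emptyset$. They stop when $U=\mathrm{val}(\B)\setminus F$ is empty. The value then lies in $F$, so it is the greatest element of $F\cap\bigcap_iA_i$.

While $U\ne\emptyset$, they perform the following phase. First they partition $\B$, without communication. Put $\B_0=\B$. If $\B_{j-1}\ne\emptyset$, choose a maximal element $q_j$ of $\mathrm{val}(\B_{j-1})$, and let
\[
U_j=\mathrm{val}(\B_{j-1})\setminus(F\cup\dn q_j)\subseteq U .
\]
Say that $i$ {\em excludes} $p\in U_j$ if no set in the $i$th factor of $\B_{j-1}$ contains both $p$ and $q_j$. Every $p\in U_j$ is excluded by some $i$. Otherwise, some tuple of $\B_{j-1}$ would have a value above both $p$ and $q_j$. This value would be $q_j$ by maximality, contrary to $p\notin\dn q_j$.

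Choose $i_j$ that excludes at least $|U_j|/m$ elements. Let $\C_j$ consist of the tuples of $\B_{j-1}$ whose $i_j$th entry contains $q_j$, and let $\B_j=\B_{j-1}\setminus\C_j$. Both are boxes. No element excluded by $i_j$ is a value on $\C_j$, hence
\begin{equation}\label{eq:shrink}
|\mathrm{val}(\C_j)\setminus(F\cup\dn q_j)|\le(1-1/m)\,|U|.
\end{equation}
Since $q_j\notin\mathrm{val}(\B_j)$, the partition has at most $n$ parts.

Now each party $i$ announces the least $j$ with $i_j=i$ and $q_j\in A_i$, or that there is none. For the least announced $j$, the tuple lies in $\C_j$. Each party then describes $A_i\cap\dn q_j$ using~(\ref{eq:describe}). Finally, $\B$ is replaced by $\C_j$ and $F$ by $F\cup\dn q_j$, which preserves the invariant.

A phase costs at most $2m\lceil\log(n+1)\rceil$ bits. By~(\ref{eq:shrink}), after $t\ge1$ phases $|U|<ne^{-t/m}$. There are therefore at most $1+m\ln n$ phases.
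\end{proof}

\begin{theorem}\label{thm:upper}
Consider Problem~\ref{prob} with complete observations. If $K$ is conditionally decomposable, then its cost is at most
\[
m\lceil\log g\rceil+2m(1+m\ln n)\lceil\log(n+1)\rceil .
\]
\end{theorem}
\begin{proof}
All supervisors know $w=P_k(x)$. By Lemma~\ref{lem:key}, the families $\A_i=\{A_i(s)\mid s\in\Sigma_{i+k}^*,\ P_k(s)=w\}$ satisfy the assumption of Lemma~\ref{lem:protocol}, and the tuple held by the supervisors has value $\rho(x)$. They compute this value, and each announces the state of its $G_i$. The state of $G_k$ is determined by $w$. Thus $\beta(x)=\{(\rho(x),x^{-1}L)\}$ is public, and Lemma~\ref{lem:estimate} gives $\Gamma(x)$.
\end{proof}

\subsection{The Lower Bound}
A state of $K$ has a name of $\lceil\log n\rceil$ bits, so one might expect the cost to be $O(\log n)$. We show that it is not.

Let $\Sigma_k=\{\tau,c,d,e,z,u\}$ and $\Sigma_i=\Sigma_k\cup\{a_i,b_i\}$, for $i=1,2$. The controllable events are $c,d,e,z$. Put $D_i=(\tau\{a_i,b_i\})^*$, and let $G_i$ be the five-state nonblocking generator with
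\begin{equation}\label{eq:plant}
\Lm(G_i)=D_i\cup D_i\,c\,e^*\{d,z,zu\}.
\end{equation}
Let $G_k=P_k(G_1)\|P_k(G_2)$. Each $\tau$ opens a {\em round}, in which each component produces one private bit: $a_i$ stands for $0$ and $b_i$ for $1$. A word of $D_i$ thus encodes a binary word, and a word of $D=D_1\|D_2$ encodes a pair of binary words of equal length. Every open round can be completed by private events, and all private events are uncontrollable. The plant therefore also satisfies the observer and output control consistency hypotheses used in~\cite{KMS14}.

\begin{definition}
A complete deterministic automaton $B$ over $\{0,1\}\times\{0,1\}$ is {\em rectangular} if, for every accepting state $j$ and every $\ell$, the pairs of words of length $\ell$ that lead to $j$ form a product $X_{1,j,\ell}\times X_{2,j,\ell}$. \hfill$\triangleleft$
\end{definition}

\begin{lem}\label{lem:gadget}
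For every rectangular automaton $B$ with $|B|$ states, there is a specification $K_B$ with $O(|B|)$ states that forms a standard instance with the plant~(\ref{eq:plant}) and has the following property. Under complete observations, $D\subseteq\overline M$, and for $x\in D$ we have $c\in\Gamma(x)$ if and only if $B$ accepts the pair encoded by $x$.
\end{lem}
\begin{proof}
Number the accepting states $1,2,\dots$. Let $K_i$ consist of $D_i\cup D_ice^*z$ and of all words $sce^jd$ such that $s\in D_i$ has $\ell$ rounds and encodes a word of $X_{i,j,\ell}$. Put $K_B=K_1\|K_2$. Since $B$ is rectangular, $K_B=D\cup Dce^*z\cup R$, where
\[
R=\{xce^jd\mid x\in D\text{ leads $B$ to accepting state }j\}.
\]
Furthermore,
\[
\overline{K_1}\|\overline{K_2}=\overline D\cup Dce^*\cup K_B=\overline{K_B},
\]
and the words of this language marked by $G$ are those of $K_B$. The instance is thus standard.

Before $c$, an automaton for $K_B$ stores a state of $B$ and the events of the current round. After $c$, it counts down from $j$, or records that $d$ is not allowed. It has $O(|B|)$ states.

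The event $z$ can be followed by the uncontrollable event $u$, which $K_B$ forbids. Hence $M\subseteq D\cup R$. The language $D\cup R$ is controllable, so $M=D\cup R$, and the claim follows.
\end{proof}

A first application shows that the interaction in Lemma~\ref{lem:protocol} is essential.

\begin{example}
Let $B$ wait for the first $1$ of the second word, and read the bit of the first word $r$ rounds later. If that bit is $0$, it moves to a rejecting sink. Otherwise it enters a chain of $r$ accepting states, followed by the sink. An accepting state and the length determine the position of the first $1$, so $B$ is rectangular. It has $O(r)$ states. After $2r$ rounds, with the first $1$ in round $p\le r$, the event $c$ is enabled exactly if bit $r+p$ of the first word is $1$. If supervisor~1 must send its only message before hearing from supervisor~2, this message needs $r$ bits, which is linear in the size of $K_B$. \hfill$\triangleleft$
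\end{example}

\begin{theorem}\label{thm:lower}
Consider the plant~(\ref{eq:plant}) with complete observations. For every $\delta>0$ and all sufficiently large $n$, there is a standard instance whose specification has at most $n$ states and cost at least $(\log n)^{2-\delta}$.
\end{theorem}
\begin{proof}
We may assume $\delta<1$. Let $\dt$ denote the least depth of a decision tree. By Lemma~\ref{lem:akk}, there are $f:\{0,1\}^N\to\{0,1\}$ and $\kappa\ge2$ with $\dt(f)\ge\kappa^{2-\delta/2}$, and a partition $\Pi$ of $\{0,1\}^N$ into subcubes that fix at most $\kappa$ variables each and on which $f$ is constant. These objects stay fixed, and the implied constants below may depend on them.

For large $\eta$, let $f^{(\eta)}$ be the function computed by the complete $N$-ary tree of height $\eta$ with $f$ at every inner node. It has $\nu=N^\eta$ variables. Let $\lambda=\nu^{O(1)}$ be as in Lemma~\ref{lem:lift}. For every leaf $v$, the first party holds a pointer $\pi_v\in\{1,\dots,\lambda\}$, the second holds a word $Y_v\in\{0,1\}^\lambda$, and the leaf has value $Y_v[\pi_v]$. By Lemmas~\ref{lem:comp} and~\ref{lem:lift}, computing the value of the root costs
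\begin{equation}\label{eq:hard}
\Omega\big(\kappa^{(2-\delta/2)\eta}\big)
\end{equation}
bits. We construct a small rectangular automaton for this function.

For a given input, define the {\em record} of a leaf $v$ as $\{(v,\pi_v,Y_v[\pi_v])\}$. At an inner node, the values of the children lie in exactly one subcube of $\Pi$. The record of the node is the union of the records of the children fixed by that subcube. A record at height $j$ has at most $\kappa^j$ triples. An input {\em agrees} with a triple $(v,\pi,b)$ if $\pi_v=\pi$ and $Y_v[\pi]=b$.

Suppose that one input has record $J$ at a node, and that a second input agrees with all triples of $J$. We claim that the second input has the same value and record at that node. This is clear for a leaf. At an inner node, by induction, the children fixed by the subcube of the first input keep their values and records. The values of the children therefore lie in the same subcube, which proves the claim.

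Every input agrees with its own records. Hence, if $J$ occurs as a record of the root, the inputs with this record are exactly those that agree with $J$, and they all have the same value. Agreement is a condition on the pointers together with a condition on the words $Y_v$. These inputs thus form a product.

The automaton $B$ reads one block of $2\lambda$ rounds for each leaf, from left to right. In the first half of a block, $\pi_v$ is the position of the first $1$ of the first word, or $\lambda$ if there is none. In the second half, the second word spells $Y_v$. All other bits are ignored. The automaton stores
\begin{itemize}
\item the round number, the current pointer, and the bit it points to once that bit has been read;
\item the value and record of every finished child of every node on the path from the root to the current leaf.
\end{itemize}
When a node is finished, its value and record replace those of its children. After the last block, only the value and record of the root remain, and the state is accepting if the value is $1$. No other state is accepting, and further input leads to a sink. By the previous paragraph, $B$ is rectangular.

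At any time, $B$ stores at most $N(1+\kappa+\dots+\kappa^{\eta-1})\le N\kappa^\eta$ triples of $O(\eta)$ bits each, and $O(\eta)$ further bits. So $K_B$ has at most $2^{C\eta\kappa^\eta}$ states, for a constant $C$. The parties can encode their inputs as words of $D_1$ and $D_2$ with the fixed coordinator projection $\tau^{2\lambda\nu}$. By Lemma~\ref{lem:gadget}, the cost of $K_B$ is at least~(\ref{eq:hard}).

Given $n$, take the largest $\eta$ with $C\eta\kappa^\eta\le\log n$. Then $\kappa^\eta=(\log n)^{1-o(1)}$, and~(\ref{eq:hard}) exceeds $(\log n)^{2-\delta}$ for large $n$.
\end{proof}

\section{Communication under Partial Observations}\label{sec:partial}
Supervisor $i$ now knows only a set of possible local words $s$, and hence a family of possible sets $E_i(s)$. Listing such a family can take exponentially many bits. We first show that a nearly linear summary is enough, and then that no sublinear protocol exists.

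\subsection{Representative Sets}
In this subsection, $K$ is conditionally decomposable and $\Sigma_k\subseteq\Sigma_o$. For $o\in Q(L)$, supervisor $i$ knows the set
\[
S_i=\{s\in L_i\mid Q(s)=P_{i+k}(o)\}.
\]

\begin{lem}\label{lem:product}
The tuples $(P_{1+k}(x),\dots,P_{m+k}(x))$ with $x\in L$ and $Q(x)=o$ are exactly the elements of $S_1\times\dots\times S_m$.
\end{lem}
\begin{proof}
Each such tuple lies in the product. Conversely, let $s_i\in S_i$ for all $i$. Insert every maximal unobservable factor of every $s_i$ into $o$, just before the observable event that follows it in $s_i$, or at the end if there is none. Unobservable events are private, so the resulting word has projections $s_1,\dots,s_m$. It therefore lies in $L$, and its observation is $o$.
\end{proof}

\begin{definition}
Let $S\subseteq L_i$ be a set of words with the same projection $w$ to $\Sigma_k$. A subset $T\subseteq S$ {\em represents} $S$ if the following holds. For every compatible tuple $(s_1,\dots,s_m)$ with $s_i\in S$, there is $t\in T$ that leads $G_i$ to the same state as $s_i$, and such that replacing $s_i$ by $t$ does not change $\rho(s_1,\dots,s_m)$. \hfill$\triangleleft$
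\end{definition}

Representation is transitive, and it is preserved by unions of sets with the same $w$. For a state $\theta$ of $G_i$, let $S[\theta]$ denote the words of $S$ that lead $G_i$ to $\theta$.

Let $\alpha_i(s)\in\{0,1\}^V$ be the indicator vector of $A_i(s)$. Let $\mu$ be the M\"obius function of $V$, so that $\sum_{q\le p\le r}\mu(q,p)$ is $1$ if $q=r$, and $0$ otherwise. For $q\in V$, define a multilinear form on $(\mathbb Q^V)^m$ by
\[
\Phi_q(v_1,\dots,v_m)=\sum_{p\ge q}\mu(q,p)\prod_{i=1}^m v_i(p).
\]
By Lemma~\ref{lem:key}, all compatible tuples satisfy
\begin{equation}\label{eq:form}
\Phi_q(\alpha_1(s_1),\dots,\alpha_m(s_m))=
\begin{cases}1&\text{if }\rho(s_1,\dots,s_m)=q,\\0&\text{otherwise.}\end{cases}
\end{equation}

To {\em reduce} $S$ means to keep, for each $\theta$, words of $S[\theta]$ whose vectors form a basis of the span of $\alpha_i(S[\theta])$. At most $n$ words are kept for each $\theta$.

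\begin{lem}\label{lem:rep}
(i) A set obtained by reducing $S$ represents $S$.
(ii) If $T$ represents $S$ and $\sigma\in\Sigma_{i+k}$, then $T\sigma\cap L_i$ represents $S\sigma\cap L_i$.
\end{lem}
\begin{proof}
(i) Let $s_i\in S[\theta]$ and $q=\rho(s_1,\dots,s_m)$. With the other arguments fixed, $\Phi_q$ is linear in its $i$th argument and nonzero at $\alpha_i(s_i)$. It is then nonzero at $\alpha_i(t)$ for some word $t$ kept for $\theta$. By~(\ref{eq:form}), $t$ is as required.

(ii) Consider a compatible tuple whose $i$th entry is $s\sigma\in L_i$, with $s\in S$. It is the tuple of projections of a word $x\sigma y$, where $P_{i+k}(x)=s$ and $y$ consists of private events of the other components. Since $T$ represents $S$, there are $t\in T$, leading $G_i$ to the same state as $s$, and a word $x'$ with $i$th projection $t$, the other projections equal to those of $x$, and $\rho(x')=\rho(x)$. Then $\rho(x'\sigma y)=\rho(x\sigma y)$. The words $s$ and $t$ lead $G_i\|G_k$ to the same state, so $t\sigma\in L_i$, and $t\sigma$ is as required.
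\end{proof}

\begin{theorem}\label{thm:pupper}
Consider Problem~\ref{prob} with $\Sigma_k\subseteq\Sigma_o$. If $K$ is conditionally decomposable, then its cost is at most
\[
mgn\lceil\log(n+1)\rceil .
\]
Each supervisor sends one message, independent of the other messages. It can maintain this message in time polynomial in $g$, $n$, and $|\Sigma|$ per observed event, keeping $O(gn^2)$ bits and the state of $G_k$ between events.
\end{theorem}
\begin{proof}
Supervisor $i$ takes any set $T_i$ that represents $S_i$ and has $|T_i[\theta]|\le n$ for all $\theta$. It exists by Lemma~\ref{lem:rep}(i). For every state $\theta$ of $G_i$, the supervisor sends only the sum
\[
v_{i,\theta}=\sum_{t\in T_i[\theta]}\alpha_i(t)\in\{0,\dots,n\}^V .
\]
By~(\ref{eq:form}) and multilinearity, $\Phi_q(v_{1,\theta_1},\dots,v_{m,\theta_m})$ is the number of tuples of $\prod_iT_i[\theta_i]$ on which $\rho$ equals $q$. This number is positive if and only if $\rho$ equals $q$ on some tuple of $\prod_iS_i[\theta_i]$, because the entries can be replaced by representatives one at a time. By Lemma~\ref{lem:product}, the messages and $P_k(o)$ thus determine $\beta(o)$. Lemma~\ref{lem:estimate} gives the decision.

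It remains to maintain $T_i$. Let $\Delta=\Sigma_i\setminus\Sigma_o$. When $\sigma$ is observed, $S_i$ becomes $S'\Delta^*\cap L_i$, where $S'=S_i\sigma\cap L_i$. The supervisor starts from $T=T_i\sigma\cap L_i$. Then, $gn$ times, it replaces $T$ by a reduction of $T\cup(T\Delta\cap L_i)$. The initial set is obtained in the same way from $T=S'=\{\eps\}$.

By Lemma~\ref{lem:rep}, the result represents $S'\Delta^{\le gn}\cap L_i$. This set in turn represents $S'\Delta^*\cap L_i$. Indeed, once the other entries of a tuple are fixed, the events of $\Delta$ act deterministically on the pair formed by $\rho$ and the state of $G_i$, and there are at most $gn$ such pairs.

A word $t\in T$ is used only through $E_i(t)$ and the states it reaches in $G_i$ and $G_k$. It is therefore enough to store the state of $G_k$ and at most $n$ subsets of $V$ for each $\theta$. An update consists of polynomially many steps of the subset construction and of Gaussian elimination on $0$--$1$ vectors.
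\end{proof}

\subsection{The Lower Bound}
We now show that partial observations raise the cost from polylogarithmic to linear.

\begin{theorem}\label{thm:plower}
There is a fixed plant with $\Sigma_k\subseteq\Sigma_o$, and with one unobservable event in each of its two components, for which standard instances with at most $n$ specification states can have cost $\Omega(n)$.
\end{theorem}
\begin{proof}
Let $\Sigma_k=\{\tau,c,d,e,u_1,u_2\}$ and $\Sigma_i=\Sigma_k\cup\{a_i,b_i,h_i\}$. The controllable events are $c,d,e$, and the unobservable events are $h_1,h_2$. With $D_i$ as before, put $D_i'=D_i\,\tau h_ib_i\,D_i$. Let $G_i$ be a nonblocking generator that marks
\[
(D_i\cup D_i')(\{\eps\}\cup ce^*d)\ \cup\ D_i'\,ce^*d\,u_i\ \cup\ D_i\,ce^*d\,u_{3-i},
\]
and let $G_k=P_k(G_1)\|P_k(G_2)$. In $G$, the event $u_i$ can follow $d$ exactly if $h_i$ has occurred and $h_{3-i}$ has not.

Fix $r\ge1$. Obtain $N_i$ from $L(G_i)$ by deleting every word ending in $u_i$ in which the number of events $\tau$ after $h_i$ is congruent modulo $r$ to the number of events $e$. The deleted words are maximal, so $N_i$ is prefix-closed. Let
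\[
K=(N_1\cap\Lm(G_1))\,\|\,(N_2\cap\Lm(G_2)).
\]
An unmarked word of $N_1\|N_2$ extends to a word of $K$ by completing the round or by appending $d$. Thus $\overline K=N_1\|N_2$, and the instance is standard.

An automaton for $K$ needs the state of $G$ and one counter modulo $r$. The counter starts at the first unobservable event, increases on $\tau$, and decreases on $e$. No second counter is needed, because neither $u_1$ nor $u_2$ is possible once both $h_1$ and $h_2$ have occurred. Hence $K$ has $O(r)$ states.

Let $x$ consist of $r$ complete rounds, let $o=Q(x)$, and let $Z_i\subseteq\{1,\dots,r\}$ be the set of rounds containing $b_i$. Every pair $(Z_1,Z_2)$ arises, and supervisor $i$ knows just $Z_i$. Call $j\ge0$ {\em safe} if $j\not\equiv r-\ell\pmod r$ for all $\ell\in Z_1\cup Z_2$. The observations of the words of $L$ without $c$ form a valid set $O$ in the sense of Lemma~\ref{lem:valid}, so $x\in\overline M$. We claim that $c\in\Gamma(x)$ if and only if a safe $j$ exists.

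Suppose that $c\in\Gamma(x)$. Then $xc\in\overline M$, so $xce^jd\in\overline M$ for some $j$. For $\ell\in Z_i$, take $x'\in L$ with observation $o$ whose only unobservable event is $h_i$ in round $\ell$. Normality and controllability give $x'ce^jdu_i\in\overline M$. Hence $j\not\equiv r-\ell\pmod r$, and $j$ is safe.

Conversely, let $j$ be safe. Add to $O$ the prefixes of $oce^jd$ and those of the two words $oce^jdu_i$ that lie in $Q(L)$. All words of $L$ with observation $oce^jd$ or $oce^jdu_i$ lie in $K$. The enlarged set is therefore valid, and $c\in\Gamma(x)$.

A safe $j$ exists exactly if the complements of $Z_1$ and $Z_2$ intersect. The cost is thus at least $r$.
\end{proof}

\subsection{The Role of the Assumptions}
Both lower bounds use the requirement of nonblockingness. This is unavoidable.

\begin{proposition}\label{prop:closed}
If $\Sigma_k\subseteq\Sigma_o$ and $K$ is prefix-closed and conditionally decomposable, then its cost is at most $m(g+|\Sigma|)$.
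\end{proposition}
\begin{proof}
Let $o\in Q(\overline M)$. For prefix-closed $K$, condition (b) of Lemma~\ref{lem:valid} says that $L\cap Q^{-1}(O)\subseteq K$. Hence $o\sigma\in Q(\overline M)$ if and only if $o\sigma\in Q(L)$ and there is no $xy\in L\setminus K$ with $Q(x)=o$ and $Q(y)\in\sigma(\Sigma_u\cap\Sigma_o)^*$.

Each supervisor $i$ announces the set of states of $G_i$ reached by $S_i$. By Lemma~\ref{lem:product}, these sets determine whether $o\sigma\in Q(L)$. A word $xy$ lies outside $K$ exactly if $P_{i+k}(xy)\notin P_{i+k}(K)$ for some $i$. Supervisor $i$ can decide whether this happens for its own index, since the other projections of $x$ matter only through the announced states. It sends one bit for each $\sigma$.
\end{proof}

Finally, the two hypotheses of our upper bounds cannot be omitted.

\begin{proposition}\label{prop:infinite}
The cost is infinite for
(i) some standard instance with a prefix-closed specification and a single unobservable event, which belongs to $\Sigma_k$; and
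(ii) some instance with complete observations and a prefix-closed controllable specification, membership in which depends only on the two local projections.
\end{proposition}
\begin{proof}
Let $\Sigma_k=\{\tau,h,c\}$, with only $c$ controllable. For $i=1,2$, let $G_i$ generate and mark the prefixes of $(\tau\{a_i,b_i,hb_i\})^*c$, and let $G_k=P_k(G_1)\|P_k(G_2)$. Let $x$ consist of $r$ complete rounds without $h$, and let $Z_i$ be the set of rounds containing $b_i$.

For (i), let $h$ be unobservable, and let $K$ consist of the words of $L$ that do not contain both $h$ and $c$. This restriction concerns only $\Sigma_k$, so the instance is standard. A complete round can hide $h$ exactly if it contains $b_1$ and $b_2$. For (ii), let $K$ forbid $c$ after any round containing $b_1$ and $b_2$.

In both cases $x\in\overline M$, and $c\in\Gamma(x)$ if and only if $Z_1\cap Z_2=\emptyset$. The cost is at least $r$ for every $r$.
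\end{proof}

\section{Conclusion}\label{sec:concl}
Conditional decomposability does not make local supervisors maximally permissive. However, if the coordinator events are observable, it bounds the information they lack, independently of the length of the run. For a fixed plant, the worst-case cost of a decision is $O(\log^2n)$ under complete observations, with an optimal exponent. Under partial observations it is $O(n\log n)$, which is optimal up to the logarithmic factor. We do not know whether this factor is needed, nor whether the protocol of Theorem~\ref{thm:upper} can be run with polynomial local computation.

\appendix
The first two lemmas express the familiar fact that the supremal controllable and normal sublanguage is realized on state estimates, cf.~\cite{CM}. We prove them in the form used above. The remaining three are quoted.

\begin{lem}\label{lem:valid}
Call a prefix-closed set $O\subseteq Q(L)$ {\em valid} if
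(a) $O(\Sigma_u\cap\Sigma_o)\cap Q(L)\subseteq O$, and
(b) every $x\in L$ with $Q(x)\in O$ has an extension $xy\in K$ with $Q(xy)\in O$.
Then $Q(\overline M)$ is the largest valid set.
\end{lem}
\begin{proof}
By normality, every $x\in L$ with $Q(x)\in Q(\overline M)$ lies in $\overline M$. This gives (b) for $Q(\overline M)$ and, with controllability, also (a). Conversely, let $O$ be valid and put $M'=K\cap Q^{-1}(O)$. By (b), $\overline{M'}=L\cap Q^{-1}(O)$. Thus $M'$ is normal, and it is controllable by (a). Hence $O=Q(\overline{M'})\subseteq Q(\overline M)$.
\end{proof}

\begin{lem}\label{lem:estimate}
Let $O=Q(\overline M)$ and $o,o'\in O$. If $\beta(o)=\beta(o')$, then $o^{-1}O=o'^{-1}O$.
\end{lem}
\begin{proof}
By symmetry and Lemma~\ref{lem:valid}, it suffices to show that the prefix-closed set $O'=O\cup o'(o^{-1}O)$ is valid. Since the estimates are equal, $ov\in Q(L)$ if and only if $o'v\in Q(L)$, for every $v$. This gives $O'\subseteq Q(L)$ and (a). For (b), let $x'y\in L$ with $Q(x')=o'$ and $oQ(y)\in O$. Take $x\in L$ with $Q(x)=o$ and the same quotients of $K$ and $L$ as $x'$. Then $xy\in L$, so $xyy'\in K$ and $oQ(yy')\in O$ for some $y'$. Hence $x'yy'\in K$ and $Q(x'yy')\in O'$.
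\end{proof}

\begin{lem}[\cite{AKK}]\label{lem:akk}
For every $\delta>0$, there are a function $f:\{0,1\}^N\to\{0,1\}$ and an integer $\kappa\ge2$ such that $\dt(f)\ge\kappa^{2-\delta}$, and $\{0,1\}^N$ can be partitioned into subcubes, each fixing at most $\kappa$ variables, on each of which $f$ is constant. \hfill\QED
\end{lem}

\begin{lem}[\cite{Mon,Tal}]\label{lem:comp}
For every Boolean function $f$, its $\eta$-fold iteration satisfies $\dt(f^{(\eta)})=\dt(f)^\eta$. \hfill\QED
\end{lem}

\begin{lem}[\cite{RM,GPW}]\label{lem:lift}
There is a positive integer $C_0$ with the following property. Let $F:\{0,1\}^\nu\to\{0,1\}$, with $\nu$ sufficiently large, and let $\lambda=\nu^{C_0}$. If one party holds $\pi_1,\dots,\pi_\nu\in\{1,\dots,\lambda\}$ and the other holds $Y_1,\dots,Y_\nu\in\{0,1\}^\lambda$, then every deterministic protocol for $F(Y_1[\pi_1],\dots,Y_\nu[\pi_\nu])$ costs $\Omega(\dt(F)\log\nu)$ bits, with an absolute implied constant. \hfill\QED
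\end{lem}

\end{document}
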